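# The Probability that a Two-Term Formula Solves a Tropical Extremal Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimization of $x^-Ax\oplus x^-p\oplus q^-x$ over the max-plus semifield is examined for random data. The minimum was once claimed to equal the larger of the minima of the two parts of the objective function, and this formula is known to fail in general. For independent identically distributed data in dimension $n$, the supremum of the failure probability over all distributions is shown to be $n^{-2/3+o(1)}$. The result follows from a distribution-free theorem: with overwhelming probability, a random matrix has a critical cycle of length at most $n^{1/3+o(1)}$, and the exponent is sharp. The proof rests on the fact that sorting the columns of a random matrix by its own tropical eigenvector leaves its distribution unchanged.

## 1 Introduction

Many extremal problems of tropical algebra [1, 2] have solutions expressed through the spectral radius of a matrix. In [3], two such problems, with objective functions $x^-Ax$ and $x^-p\oplus q^-x$, are merged into one. Their separate minima are the spectral radius $\lambda$ of $A$ and the number $\Delta=(q^-p)^{1/2}$, and the joint minimum is stated to be $\lambda\oplus\Delta$. The statement was corrected in [4], where further terms were added.

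Counterexamples do not show how often the short formula is wrong. For random data, this depends on the length of the cycle of optimal mean weight in a randomly weighted complete digraph. That length has been studied for exponential weights [5, 6]. We know of no earlier nontrivial bound valid for all distributions.

In this paper, we prove such a bound with the optimal exponent $1/3$. No moment or smoothness condition is imposed, and the distribution may depend on the dimension. We deduce that the short formula fails with probability at most $n^{-2/3+o(1)}$, and we give distributions for which it fails with probability at least a constant times $n^{-2/3}$.

Section 2 contains notation and three lemmas. Earlier results are reviewed in Section 3. The main theorems and their extensions are proved in Section 4.

## 2 Preliminary Definitions and Results

### 2.1 Max-Plus Algebra

We use the semifield $\mathbb R_{\max,+}$, where $\oplus$ is the maximum and multiplication is ordinary addition. For a real column vector $x$, the row vector $x^-$ has entries $-x_i$. For a matrix $A$ of order $n$, we put $A^*=I\oplus A\oplus\dots\oplus A^{n-1}$.

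Products and powers of the data are tropical in expressions that contain $\oplus$, the superscript $-$, or the star. All other formulas use ordinary arithmetic. We write $[n]=\{1,\dots,n\}$.

### 2.2 Critical Cycles and Eigenvectors

A real matrix $M=(m_{ij})$ of order $n$ assigns weights to the arcs of the complete digraph with loops on $[n]$. Its spectral radius $\lambda$ is the largest mean weight of a simple cycle, and the cycles attaining it are called *critical*. There is a real eigenvector $x$ [1, 2], which satisfies

$$\max_j\,(m_{ij}+x_j)=\lambda+x_i,\qquad i\in[n].\tag{1}$$

An arc $(i,j)$ is *tight* if it attains the maximum in (1). Summation shows that a cycle is critical exactly when all its arcs are tight.

Call $M$ *generic* if its entries are linearly independent over $\mathbb Q$. Independent entries with continuous distribution functions give a generic matrix almost surely. A generic matrix has a single critical cycle, whose length we denote by $L(M)$.

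For generic $M$, select a tight arc $(i,\pi(i))$ at each node, taking the arcs of the critical cycle at its nodes. Iteration of $\pi$ leads from every node to this cycle. Hence, for any node $v$ on the cycle,

$$x_i-x_v=\text{the largest weight of a path from $i$ to $v$ after $\lambda$ is subtracted from all arcs.}\tag{2}$$

Thus $x$ is unique up to an additive constant.

The entries of $x$ are distinct. Indeed, the map $(\lambda,x)\mapsto(\lambda+x_i-x_{\pi(i)})_i$, with $x$ taken modulo constants, is an injective rational linear map between spaces of dimension $n$. For $i\ne j$, the difference $x_i-x_j$ is therefore a nonzero rational linear form in the entries of $M$. See [7] for this piecewise linear structure.

### 2.3 Sorting by the Eigenvector

Fix $R\subseteq[n]$. For generic $M$, form $S_R(M)$ by arranging the entries $m_{ij}$ of each row $i\in R$ in decreasing order of $x_j$. The other rows are unchanged.

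**Lemma 1.** *If the entries of $M$ are independent with a common continuous distribution function, then $S_R(M)$ has the same distribution as $M$.*

*Proof.* We first show that $S_R$ is injective on generic matrices, using the usual comparison argument for monotone homogeneous maps (cf. [8]). Suppose that $S_R(M)=S_R(M')=(t_{ij})$, and let $(\lambda,x)$ and $(\lambda',x')$ be the eigenpairs. Write $u^\downarrow$ for the decreasing rearrangement of $u$, and put

$$\Psi(u)_i=\max_r\,(t_{ir}+u_r^\downarrow)\quad(i\in R),\qquad \Psi(u)_i=\max_j\,(t_{ij}+u_j)\quad(i\notin R).$$

The map $\Psi$ is monotone, with $\Psi(x)=\lambda+x$ and $\Psi(x')=\lambda'+x'$. Shift $x$ so that $x\le x'$, with equality on a nonempty set $J$. Monotonicity at a node of $J$ gives $\lambda\le\lambda'$, and symmetry gives $\lambda=\lambda'$.

Take $i\in J$ and $j=\pi(i)$. We claim that $j\in J$ and that $(i,j)$ is tight for $M'$. If $i\notin R$, this follows from

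$$\lambda+x_i=t_{ij}+x_j\le t_{ij}+x'_j\le\lambda+x'_i .$$

If $i\in R$, let $r$ be the rank of $j$ in $x$. The same chain, with $t_{ir}$ and the sorted vectors, gives $(x')^\downarrow_r=x_j$. The $r-1$ nodes above $j$ in $x$ have $x'$-values greater than $x_j$, so no other node does. Hence $x'_j=x_j$, and $j$ has rank $r$ in $x'$. It follows that $m'_{ij}=t_{ir}=m_{ij}$, which proves the claim.

The critical cycle of $M$ therefore lies in $J$ and is critical for $M'$. On this common cycle, $x-x'$ attains its maximum and, by symmetry, its minimum. Thus $x-x'$ is constant, the two orders coincide, and $M=M'$.

Now split the generic matrices into $n!$ sets according to the order of $x$. On each set, $S_R$ is a fixed permutation of entries and so preserves measure. The images are disjoint and have total probability one, which proves the lemma. ∎

### 2.4 A Uniform Deviation Inequality

Consider $n'\le n$ rows, each of $n\ge3$ entries $e_{ij}$, where all entries are independent exponential variables of mean one. For a nonincreasing vector $\gamma\in[0,\infty]^n$, let $X(\gamma)$ count the rows in which $e_{ij}\le\gamma_j$ for some $j$. Its mean is

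$$\bar X(\gamma)=n'\bigl(1-e^{-\gamma_1-\dots-\gamma_n}\bigr).$$

The next estimate is a standard kind of chaining bound for regions below monotone curves (cf. [9]).

**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that, for each $\tau\ge\log^2n$, with probability at least $1-e^{-\tau}$, all nonincreasing $\gamma$ satisfy*

$$\Bigl|\sqrt{X(\gamma)}-\sqrt{\bar X(\gamma)}\Bigr|\le D_\tau,\qquad D_\tau=C_0\sqrt\tau\,\log n .$$

*Proof.* Put $b=\lceil2\log_2n\rceil$ and consider the nested grids

$$G_l=\{0,\infty\}\cup\{2^{i/2^l}:i\in\mathbb Z,\ |i|\le2^lb\},\qquad l\ge0.$$

There are at most $(n+1)^{|G_l|}=\exp O(2^l\tau)$ nonincreasing vectors over $G_l$. For two such vectors $\alpha\le\beta$, the difference $X(\beta)-X(\alpha)$ is binomial. By Bernstein's inequality and a union bound, with probability at least $1-e^{-\tau}$, every such difference, for every $l$, deviates from its mean $u$ by

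$$O\bigl(\sqrt{2^l\tau u}+2^l\tau\bigr).\tag{3}$$

Round $\gamma$ down and up to $G_l$ to get $\gamma^l$ and $\hat\gamma^l$. Then

$$\bar X(\hat\gamma^l)-\bar X(\gamma^l)\le2^{-l}\bar X(\gamma)+1.\tag{4}$$

Indeed, if $\gamma_1>2^b$, then $\bar X(\gamma^l)\ge n'-1$. Otherwise $\hat\gamma^l_j\le(1+2^{-l})\gamma^l_j+n^{-2}$, and we use that $1-e^{-t}$ is concave and 1-Lipschitz for $t\ge0$.

Set $a=\bar X(\gamma)+\tau$, and let $l_*=O(\log n)$ be the largest $l$ with $2^l\tau\le\sqrt{a\tau}$. Consider the chain

$$0\le\gamma^0\le\dots\le\gamma^{l_*}\le\hat\gamma^{l_*}.$$

By (4), an increment of $X$ at level $l$ has mean $O(2^{-l}a)$. By (3), its deviation is $O(\sqrt{a\tau})$. The last two vectors enclose $\gamma$, and the increment between them has mean $O(\sqrt{a\tau})$. Hence $|X(\gamma)-\bar X(\gamma)|=O(\sqrt{a\tau}\log n)$.

If $\bar X\ge\tau$, divide this bound by $\sqrt{\bar X}$. Otherwise use $|\sqrt X-\sqrt{\bar X}|\le\sqrt{|X-\bar X|}$. ∎

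### 2.5 Integrals over Paths

Let $\Lambda$ be an atomless measure on $\mathbb R$ of total mass $n$. Fix a set $\Omega\subset[0,1]$ of at most $n$ numbers, and put $\kappa=\lceil\log^2n\rceil$. A pair $\theta=(\lambda,\omega)$, with $\lambda\in\mathbb R$ and $\omega:\mathbb R\to\Omega$, is *admissible* if the following conditions hold.

1. The function $\omega$ is constant on each open interval into which some points $b_1<\dots<b_\kappa$ cut the line.
2. There are Borel functions with $\omega\le\phi\le n$ and $\omega\le\psi\le n$ such that, for all $z$,

$$\omega(z)\int\phi(z+\lambda-w)\,\Lambda(dw)\le\phi(z),\qquad \omega(z)\int\psi(z-\lambda+w)\,\Lambda(dw)\le\psi(z).\tag{5}$$

For $w\in\mathbb R^{k-1}$, define

$$f_\theta(w)=\max_{z_1\in\mathbb R}\ \prod_{t=1}^k\omega(z_t),\qquad z_{t+1}=z_t+\lambda-w_t .$$

In the application, $\theta$ depends on $w$, so we need one majorant for all $\theta$.

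**Lemma 3.** *Let $d$ and $K$ be positive integers, with $k=K^d\le n$ and $n\ge n_0(d)$. There is a nonnegative Borel function $g_k$ such that $g_k\ge f_\theta$ for every admissible $\theta$, and*

$$\int g_k\,d\Lambda^{k-1}\le\exp\bigl(K\log^{2d+2}n\bigr).$$

*Proof.* First fix $\theta$, an index $t$, and the value of $z_t$. Repeated use of (5) bounds the integral of $\prod_{s\ge t}\omega(z_s)$ over $w_t,\dots,w_{k-1}$ by $\phi(z_t)\le n$. If $t>1$, it also bounds the integral of $\prod_{s<t}\omega(z_s)$ over $w_1,\dots,w_{t-2}$ by $\psi(z_{t-1})\le n$. Integration over $w_{t-1}$ adds a factor $n$. The full product thus has integral at most $n^3$. By Fatou's lemma, so do its one-sided limits in $z_t$.

As a function of $z_1$, the product is a step function. Each of its values occurs at a point where some $z_t$ equals some $b_a$, or as a one-sided limit there. Consequently, for every length $k\le n$,

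$$\int f_\theta\,d\Lambda^{k-1}\le3k\kappa n^3\le n^5-1.\tag{6}$$

We now construct majorants $g_j$ with integrals at most $Z_j\ge1$, starting from $g_1=Z_1=1$ and passing from $j$ to $Kj$.

Under the measure $g_j\,d\Lambda^{j-1}$, the sums $S_{st}=w_s+\dots+w_{t-1}$, where $1\le s<t\le j$, have no atoms. Using at most $j^4\kappa^2Z_j$ points, cut the line into half-open cells so that each sum falls into each cell with mass at most $(j\kappa)^{-2}$.

Place two admissible pairs in the same class if they agree in two respects:

- the values of $\omega$ at the $\kappa$ points and on the $\kappa+1$ intervals;
- the cell containing each number $b_a-b_{a'}+i\lambda$, where $1\le i<j$.

The cells are determined by the signs of $Q\le n^6Z_j$ affine functions of $(\lambda,b_1,\dots,b_\kappa)$. These functions have at most $(2Q+1)^{\kappa+1}$ sign patterns. Hence there are at most $(n^9Z_j)^{\kappa+1}$ classes.

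At length $j$, the value $f_\theta(w)$ depends only on the values of $\omega$ and on the order of the points $b_a-(z_t-z_1)$. This order is decided by comparing each $S_{st}$ with the numbers $b_a-b_{a'}+(t-s)\lambda$. For a given class, let $E$ be the set of $w$ for which some $S_{st}$ shares a cell with one of these numbers. The mass of $E$ is at most one, and outside $E$ all functions $f_\theta$ of the class coincide. They are therefore bounded by $f_{\theta_0}+g_j\mathbf 1_E$, where $\theta_0$ is any representative. By (6), this bound has integral at most $n^5$.

Split $z_1,\dots,z_{Kj}$ into $K$ consecutive groups of size $j$, and apply the bound to each group. Define $g_{Kj}$ as the sum over all classes of the product of the $K$ bounds. The weights between groups contribute a factor $n^{K-1}$ to the integral, so we may take

$$Z_{Kj}=(n^9Z_j)^{\kappa+1}n^{6K}.$$

After $d$ steps, $\log Z_k\le30K(\kappa+1)^d\log n\le K\log^{2d+2}n$. ∎

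## 3 Known Solutions and Estimates

Given a real matrix $A$ of order $n$ and real vectors $p$ and $q$, the problem introduced in [3] is

$$\min_{x\in\mathbb R^n}\ (x^-Ax\oplus x^-p\oplus q^-x).\tag{7}$$

By [4, Corollary 6], its minimum is

$$\mu=\lambda\oplus\bigoplus_{m=1}^n(q^-A^{m-1}p)^{1/(m+1)},\tag{8}$$

where $\lambda$ is the spectral radius of $A$. All solutions are given by

$$x=(\mu^{-1}A)^*u,\qquad \mu^{-1}p\le u\le\mu\bigl(q^-(\mu^{-1}A)^*\bigr)^-.\tag{9}$$

The formula $\lambda\oplus\Delta$ of [3] retains only $m=1$ in (8). For example, with

$$A=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad p=q=\begin{pmatrix}-1\\1\end{pmatrix},$$

we have $\lambda=\Delta=0$, whereas $\mu=1$.

Add a node $0$ to the digraph of $A$, with arcs $(i,0)$ of weight $p_i$ and arcs $(0,i)$ of weight $-q_i$. Formula (8) says that $\mu$ is the largest cycle mean of this *bordered graph*. The number $\Delta$ is the largest mean of a cycle of length two through $0$.

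Random optimal cycles were examined by Mathieu and Wilson [5] and by Ding, Sun and Wilson [6]. For exponential costs, the cycle of minimum mean has either bounded length or length of order $\log^3n$, each with positive limiting probability. Their proofs count paths whose partial sums stay in a strip, using precise estimates for one particular random walk. Lemma 3 serves a similar purpose without such estimates.

The scale $n^{1/3}$ is familiar from critical random digraphs [10] and from first passage percolation with strong disorder [11]. Our lower bound uses a nearly critical digraph.

## 4 An Extremal Problem with Random Data

Let all the numbers $a_{ij}$, $p_i$ and $-q_i$ in (7) be independent, with a common distribution function $F$ on $\mathbb R$. Denote by $P_n(F)$ the probability that $\mu\ne\lambda\oplus\Delta$.

### 4.1 The Main Result

**Theorem 1.** *We have $\sup_FP_n(F)=n^{-2/3+o(1)}$. More precisely, the following statements hold.*

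1. *For every $\varepsilon>0$, all $n\ge n_0(\varepsilon)$ and all $F$,*
$$P_n(F)\le\mathsf P(\mu>\lambda)\le n^{-2/3+\varepsilon}.$$
2. *There is $c>0$ such that, for every large $n$, some distribution on three points has $P_n(F)\ge cn^{-2/3}$. Moreover, one fixed distribution of bounded support satisfies this inequality for infinitely many $n$.*

The upper bound follows from a theorem on random matrices, which we prove first.

**Theorem 2.** *Let $0<\varepsilon<1/4$ and $n\ge n_0(\varepsilon)$. If a matrix $M$ of order $n$ has independent entries with any common continuous distribution function $F$, then*

$$\mathsf P\bigl(L(M)>n^{1/3+\varepsilon}\bigr)\le3\exp(-n^{\varepsilon/3}).$$

*Proof.* The plan is to associate a cost $H$ with a segment of the critical cycle. The number of candidate segments grows roughly as $e^{H/2}$, while the probability that no other arc improves a candidate decays roughly as $e^{-H}$. A long segment must have either a large cost or an improbable deviation in Lemma 2.

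Adding Gaussian noise of vanishing variance eventually preserves the critical cycle of a generic matrix. We may therefore assume that $F$ is a continuous increasing bijection onto $(0,1)$. Then $\Gamma=-\log F$ is decreasing, and each $\Gamma(m_{ij})$ is exponential with mean one. Let $\Lambda$ be $n$ times the distribution of an entry, and put

$$\delta=\varepsilon/3,\quad d=\lceil1/\delta\rceil,\quad K=\lceil n^{(1/3+2\delta)/d}\rceil,\quad k=K^d,\quad s_0=\lceil n^{2\delta}\rceil,\quad D=D_{n^\delta}.$$

Then $k\sim n^{1/3+2\delta}$ and $k\le\sqrt n$, and the bound in Lemma 3 is at most $\exp(n^\delta)$. All estimates below are uniform in $F$.

*Step 1: distribution of the eigenvector entries.* For $R\subseteq[n]$, define

$$N_R(z)=\#\{i\in R:x_i\ge z\},\qquad N=N_{[n]},\qquad h(z)=\sum_{j}\Gamma(\lambda+z-x_j).$$

Let $y$ be the eigenvector of $M^T$, and mark the corresponding functions for $M^T$ with a prime. Denote by $\mathcal E(R,\tau)$ the event that

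$$\Bigl|\sqrt{N_R(z)}-\sqrt{|R|\,(1-e^{-h(z)})}\Bigr|\le D_\tau\quad\text{for all }z,\tag{10}$$

and that the same holds for $M^T$.

Write $S_R(M)=(t_{ir})$. By (1), a node $i\in R$ has $x_i\ge z$ exactly when $\Gamma(t_{ir})\le\gamma_r$ for some $r$, where $\gamma_r=\Gamma(\lambda+z-x_r^\downarrow)$. The vector $\gamma$ is nonincreasing with sum $h(z)$.

By Lemma 1, the entries of the sorted rows are independent with distribution $F$, and they are independent of the rows of $M$ outside $R$. Apply Lemma 2, and repeat the argument for $M^T$. For $\tau\ge\log^2n$, we obtain

$$\mathsf P\bigl(\mathcal E(R,\tau)\text{ fails}\bigm| m_{ij},\ i,j\notin R\bigr)\le2e^{-\tau}.\tag{11}$$

In particular, the event $\mathcal G=\mathcal E([n],n^\delta)$ fails with probability at most $2\exp(-n^\delta)$.

*Step 2: choice of a segment.* A *segment* is a sequence $v=(v_0,\dots,v_{k+1})$ of distinct consecutive nodes of the critical cycle. A node is *attached* to $v$ if its $\pi$-path first meets the cycle in $v$. In particular, the nodes of $v$ are attached. Call $v$ *light* if, for every $r$, at most $r/10$ of the $r$ nodes with the largest $x_i$ are attached to it, and the same holds for $M^T$.

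If $L(M)>n^{1/3+3\delta}$, the cycle contains at least $n^\delta/2$ disjoint segments. For each power of two $r<2n$, at most 20 of them have more than $r/20$ attached nodes among the highest $\min(r,n)$ nodes. Discard these segments, both for $M$ and for $M^T$. Only $O(\log n)$ are discarded, and all the others are light.

It remains to bound the probability that $\mathcal G$ holds and a light segment exists. Fix a sequence $v$ of $k+2$ distinct nodes, and let $\mathcal A$ be the event that it is a light segment. Put

$$B=\{v_1,\dots,v_k\},\qquad w=(m_{v_tv_{t+1}})_{t=1}^{k-1},\qquad H=\sum_{i\in B}\bigl(h(x_i)+h'(y_i)\bigr).$$

Normalize the eigenvectors by $x_{v_0}=y_{v_0}=0$. On $\mathcal A$, tightness gives $y_i=-x_i$ along the cycle.

*Step 3: a large cost is improbable.* We show that

$$\mathsf P(\mathcal A,\ H\ge s\mid w)\le e^{-0.9s}.\tag{12}$$

Let $W$ be the set of nodes outside $v$. Delete all arcs between $B$ and $W$, in both directions. Let $\hat\lambda$ be the largest cycle mean in the remaining graph. After subtracting $\hat\lambda$ from its arcs, let $\hat x_i$ and $\hat y_i$ be the largest weights of paths from $i$ to $v_0$ and from $v_0$ to $i$, respectively.

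On $\mathcal A$, the critical cycle survives, so $\hat\lambda=\lambda$. By (2), $\hat x\le x$. Equality holds on the cycle and at all unattached nodes, since their $\pi$-paths survive. The same is true of $\hat y$ and $y$. Hence $\mathcal A$ implies

$$m_{ij}\le\hat\lambda+\hat x_i-\hat x_j,\qquad m_{ji}\le\hat\lambda+\hat y_i-\hat y_j\qquad(i\in B,\ j\in W).$$

Given the remaining weights, which include $w$, these inequalities hold with probability $e^{-\hat H}$, where

$$\hat H=\sum_{i\in B,\ j\in W}\bigl(\Gamma(\hat\lambda+\hat x_i-\hat x_j)+\Gamma(\hat\lambda+\hat y_i-\hat y_j)\bigr).$$

The terms of $h(x_i)$ are nonnegative and increase with $x_j$. By lightness and summation by parts, the unattached nodes supply at least nine tenths of their sum. The same applies to $h'(y_i)$. Thus $\hat H\ge0.9H$ on $\mathcal A$. Since $\hat H$ depends only on the remaining weights, (12) follows.

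*Step 4: an admissible pair.* Suppose that $\mathcal G$ holds. Since $1-F\le\Gamma$,

$$\int N(z+\lambda-u)\,\Lambda(du)=n\sum_j\bigl(1-F(\lambda+z-x_j)\bigr)\le n\min(h(z),n).$$

Where $N(z)\ge1$, define

$$U(z)=\min\bigl(h(z)/2,\ 2\log n\bigr)+2D/\sqrt{N(z)}.$$

We claim that

$$e^{-U(z)}\int N(z+\lambda-u)\,\Lambda(du)\le N(z).\tag{13}$$

If $h(z)>4\log n$, the left side is at most one. Otherwise, (10) and the inequality $h\le2\sinh(h/2)$ give

$$nhe^{-h/2}\le n(1-e^{-h})\le(\sqrt N+D)^2\le Ne^{2D/\sqrt N},$$

which proves (13).

Round each of the two summands of $U$ up to the nearest number $1.1^i/n$ with integer $i\ge0$. Denote the resulting sum by $V$, and set $V=\infty$ where $N=0$. Define $V'$ likewise, and put

$$\omega(z)=\exp\bigl(-V(z)-V'(-z)\bigr).$$

Each summand is monotone and at most $n$. Hence $\omega$ has $O(\log n)$ discontinuities, and its values lie in a set $\Omega$ of size $O(\log^4n)$ that depends only on $n$. By (13) and its version for $M^T$, the pair $(\lambda,\omega)$ is admissible with $\phi(z)=N(z)$ and $\psi(z)=N'(-z)$.

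On $\mathcal A$, the numbers $z_t=x_{v_t}=-y_{v_t}$ satisfy $z_{t+1}=z_t+\lambda-w_t$. On $\mathcal A\cap\mathcal G$, the nonrandom function $g_k$ of Lemma 3 therefore obeys

$$-\log g_k(w)\le0.55H+2.2D\sum_{i\in B}\Bigl(N(x_i)^{-1/2}+N'(y_i)^{-1/2}\Bigr)+4k/n.\tag{14}$$

*Step 5: few nodes of the segment are high.* The square-root bound in this step is in the spirit of the fluctuation argument of [12]. Take $R=[n]\setminus B$. On $\mathcal A\cap\mathcal G$, let $s$ be the least integer $s\ge s_0$ for which $H\le s$ and $\mathcal E(R,s)$ holds. It exists because (10) is automatic for $\tau\ge n$.

Compare (10) for $[n]$ and for $R$. Since $\sqrt n-\sqrt{n-k}\le1$, we get $\sqrt N-\sqrt{N_R}\le3D_s$, and so $N-N_R\le6D_s\sqrt N$. If $i$ is the node of $B$ with the $r$th largest $x_i$, this gives

$$\sqrt{N(x_i)}\ge\frac r{6D_s}.\tag{15}$$

The same holds for $y$. The sum in (14) is thus at most $12D_s\log n$. Since $s\ge n^{2\delta}$, we have $DD_s\log n=O(\sqrt{n^\delta s}\,\log^3n)=o(s)$, and therefore

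$$g_k(w)\ge e^{-0.7s}.\tag{16}$$

Furthermore, $s>s_0$. Otherwise, for every $r\ge k/2$, inequalities (10) and (15) would give

$$\sqrt{nh(x_i)}\ge\sqrt{N(x_i)}-D\ge\frac k{13D_{s_0}}.$$

Then $H\ge k^3/(338\,nD_{s_0}^2)$. This bound has order $n^{4\delta}/\log^2n$, which contradicts $H\le s_0$.

*Step 6: summation.* By minimality of $s$, either $H>s-1$ or $\mathcal E(R,s-1)$ fails. For each fixed $s$, estimates (11) and (12) show that this occurs together with $\mathcal A$ with probability at most $3e^{-0.9(s-1)}$, given $w$.

Condition (16) involves only $w$. By Lemma 3 and Markov's inequality, its probability is at most $n^{1-k}\exp(n^\delta+0.7s)$. Summing over $s>s_0$ and over at most $n^{k+2}$ sequences $v$, we obtain

$$\mathsf P(\mathcal G\text{ holds and a light segment exists})=O\bigl(n^3\exp(n^\delta-0.2n^{2\delta})\bigr).$$

For large $n$, this is at most $\exp(-n^\delta)$. Adding the probability that $\mathcal G$ fails completes the proof. ∎

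*Proof of Theorem 1.* We begin with the upper bound. Since $\mu\ge\lambda\oplus\Delta$, failure of the formula implies $\mu>\lambda$.

Suppose that $F$ is continuous. Add an independent loop with distribution $F$ at node $0$ of the bordered graph, to obtain a matrix $M$ of order $n+1$. If $\mu>\lambda$, its critical cycle passes through $0$. By symmetry, this happens with probability $\mathsf EL(M)/(n+1)$. Theorem 2, applied with a smaller $\varepsilon$, gives the bound.

For arbitrary $F$, add Gaussian noise and let its variance tend to zero. The condition $\mu>\lambda$ is open, so Fatou's lemma preserves the bound.

For the lower bound, put $\ell=\lfloor n^{1/3}/4\rfloor$. Suppose that, for some $a$ and $\eta>0$, an entry $\xi$ never exceeds $a+\eta$ and never lies in $[a-n\eta,a)$. Suppose also that $\rho=\mathsf P(\xi\ge a)$ satisfies

$$1-\frac2\ell\le n\rho\le1-\frac1\ell,\qquad \mathsf P(\xi>a)=\frac\rho{4\ell}.\tag{17}$$

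A distribution on the points $-n-1$, $0$ and $1$ can meet these conditions with $a=0$ and $\eta=1$.

Call an arc of the bordered graph *open* if its weight is at least $a$. Call a cycle *good* if its mean exceeds $a$. A cycle is good exactly when all its arcs are open and at least one has weight above $a$.

For $\ell\le k\le2\ell$ and large $n$, at least $n^{k-1}/2$ cycles of length $k$ pass through $0$. Each is good with probability

$$\rho^k\Bigl(1-\bigl(1-\tfrac1{4\ell}\bigr)^k\Bigr)\ge c_1n^{-k},$$

where $c_1>0$ is absolute.

Condition on one of these cycles being good. Any other good cycle either is disjoint from it or contains an open path, possibly closed, that starts and ends on it and shares no arcs or inner nodes with it. The expected numbers of such disjoint cycles and of such paths are at most

$$\sum_{j\ge1}\frac{n^j}j\,\rho^j\,\frac j{4\ell}\le\frac14,\qquad k^2\sum_{j\ge1}n^{j-1}\rho^j\le\frac{4\ell^3}n\le\frac1{16}.$$

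The chosen cycle is thus the only good one with conditional probability at least $1/2$. In that case $\mu>a\ge\lambda\oplus\Delta$, since $\ell\ge3$. These events are disjoint for different cycles, and so

$$P_n(F)\ge\frac{c_1\ell}{4n}\ge cn^{-2/3}.$$

To obtain a fixed distribution, start with a small $\rho_1>0$ and $a_0=-1$, and define

$$n_i=\Bigl\lfloor\frac{1-6\rho_i^{1/3}}{\rho_i}\Bigr\rfloor,\qquad \ell_i=\Bigl\lfloor\frac{n_i^{1/3}}4\Bigr\rfloor,\qquad \rho_{i+1}=\frac{\rho_i}{4\ell_i},\qquad a_i=\frac{a_{i-1}}{n_i+2}.$$

Let $\xi$ take the values $a_0<a_1<\cdots$, with $\mathsf P(\xi\ge a_i)=\rho_i$ for $i\ge1$. Since $\ell_i(1-n_i\rho_i)\to3/2$, all the above conditions hold for large $i$ with $n=n_i$, $a=a_i$ and $\eta=|a_i|$. ∎

The same count over all cycles of a matrix of order $n$ shows that, with probability bounded away from zero, there is a unique critical cycle and its length is at least $\ell$. This persists under sufficiently small continuous noise, so the exponent $1/3$ in Theorem 2 is sharp.

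### 4.2 Consequences and Extensions

Let $0<\varepsilon<1/4$ and let $n$ be large. By Theorem 1, with probability at least $1-n^{-2/3+\varepsilon}$, the solution set of (7) is given by (9) with $\mu=\lambda\oplus\Delta=\lambda$. The conclusion extends to vectors with heavier upper tails.

**Corollary 1.** *Let all data be independent, and let the entries of $A$ have distribution function $F$. Suppose that, for some positive integers $\alpha$ and $\beta$ and all $i$ and $t$,*

$$\mathsf P(p_i\le t)\ge F(t)^\alpha,\qquad \mathsf P(-q_i\le t)\ge F(t)^\beta .$$

*Then $\mathsf P(\mu\ne\lambda\oplus\Delta)\le\alpha\beta\,n^{-2/3+\varepsilon}$.*

*Proof.* The vectors $p$ and $q^-$ can be coupled below maxima of $\alpha$ and $\beta$ independent vectors whose entries are independent with distribution $F$. By (8), $\mu$ is at most the largest of the $\alpha\beta$ minima obtained by choosing one vector from each family. Apply Theorem 1 to each pair. ∎

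For a generic matrix, the eventual period of the normalized tropical powers equals the length of the critical cycle [1, 2]. Theorem 2 thus bounds this period by $n^{1/3+\varepsilon}$, with overwhelming probability, for every continuous distribution.

Finally, most terms of (8) can be dropped even when the distributions of $A$, $p$ and $q$ are unrelated.

**Theorem 3.** *Let $a_{ij}$, $p_i$ and $-q_i$ be independent, with arbitrary distribution functions $F$, $F_p$ and $F_q$, respectively. For $n\ge n_0(\varepsilon)$, with probability at least $1-3\exp(-n^{\varepsilon/3})$,*

$$\mu=\bigoplus_{1\le m\le n^{1/3+\varepsilon}}\Bigl(\operatorname{tr}^{1/m}(A^m)\oplus(q^-A^{m-1}p)^{1/(m+1)}\Bigr),$$

*where $\operatorname{tr}$ denotes the largest diagonal entry.*

*Proof.* Failure of the equality is an open condition, so we may smooth all three distributions as before. It then suffices to prove the bound of Theorem 2 for the bordered graph. The missing loop at $0$ does not affect Section 2.2. Let ranks, the sets $R$ and the counts $N$ refer only to the nodes $1,\dots,n$, and make four changes.

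1. In Lemma 1, leave column $0$ in place. Arcs into $0$ are treated like arcs from nodes outside $R$, and only entries with distribution $F$ are permuted.
2. In Lemma 2, allow one additional coordinate $\gamma_0$ with no order constraint. This multiplies the number of grid vectors by $|G_l|$ and replaces the last term of (4) by $2$. Only $C_0$ is affected.
3. Add $-\log F_p(\lambda+z-x_0)$ to $h(z)$ and $-\log F_q(\lambda+z-y_0)$ to $h'(z)$. Then (11) holds as stated. So does the first inequality of Step 4, because the added terms are nonnegative.
4. Require that node $0$ be unattached to a light segment, in both directions. This discards at most two more segments. It ensures that $v$ avoids $0$ and that the added terms appear in full in $\hat H$.

Steps 5 and 6 are unchanged. ∎

## 5 Conclusion

The two-term formula for problem (7) has been shown to hold with probability tending to one, uniformly over all common distributions of independent data. The worst-case failure probability has exponent $-2/3$, and the worst-case length of a random critical cycle has exponent $1/3$.

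The upper and lower bounds differ by a factor $n^{o(1)}$, and whether this factor can be removed remains open. Problems with linear constraints and matrices with dependent entries are natural subjects for further study.
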